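# Exactly Optimal Model-Aware LLM Watermarking with Finite, Model-Independent Common Randomness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Statistical watermarking of large language models (LLMs) tests whether a text depends on a random key shared by the embedder and the detector. The minimum Type-II error at worst-case false positive rate $\alpha$ is known, and a continuous key attains it. For discrete keys, He et al. showed that attainment depends on how the atoms of the key fit the model. We show that one finite key distribution, chosen from $\alpha$ alone, attains the minimum exactly for every model, vocabulary and text length. As in their fixed-key results, the schemes act on whole sequences and the detector may depend on the model.

Let $\alpha=1/k$ with $k\ge2$ an integer. A uniform key on $K$ values has this property if and only if $k$ divides $K$ and $K\ge k^2$. For $K=dk$ with $d$ an integer, its worst-case excess error is within $\alpha/4$ of $(\sqrt{2d}-\sqrt{2d-1})^2$. A nonuniform key, essentially the sum of two dice, needs only $6k-1$ values, and no key with fewer than $3k-3$ values suffices. For arbitrary $\alpha$, we identify all uniform keys that work and show that the least possible number of values is $\Theta(1/\alpha)$. Our detectors are deterministic. The converses allow randomized detectors, and assume distortion-free embedding and at least $2/\alpha$ possible texts.

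## I. Introduction

An in-process watermark makes generated text depend on common randomness, or a *key*, that the detector also holds [2], [3]. Suppose that the watermarked text has distribution $P$ and that no fixed text may be flagged with probability above $\alpha$. Then the Type-II error is at least

$$\beta^*(P)=\sum_x (P(x)-\alpha)_+ . \tag{1}$$

This bound is attained when the key distribution is adapted to the model [4], [5]. The corresponding multi-bit problem was solved in [6], also with an adapted key distribution.

He et al. [1] asked what happens when the key distribution is fixed. They proved that every nonatomic key attains (1) with a model-aware detector. For a discrete key, they gave necessary and sufficient conditions for attainment at a given $P$, using randomized detectors. Their deterministic construction takes a uniform key whose size is a common denominator of the numbers $P(x)\wedge\alpha$. That key changes with the model, can be arbitrarily large, and does not exist when these numbers are irrational. Their analysis places no constraint on the amount of common randomness.

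This raises the question studied here: *can one finite key attain (1) for all models, and how small can it be?* We call such a key *universal*.

The closest general tool is Li's geometric splitting [7, Thm. 8]. It shows that a uniform variable on $n$ values, paired with an independent geometric variable, can be mapped onto any distribution on $n$ points. For $\alpha=1/k$, taking $n=2k$ and applying Lemma 1 below gives an exactly optimal key with *infinite* support and entropy $\log_2k+3$ bits. This approach cannot give a finite key, since a finite distribution maps onto only finitely many distributions. A finite key must let different texts share atoms, and every shared atom uses up false positive budget.

We show that the sharing can always be arranged without loss. Table I summarizes the results.

**Table I.** Discrete common randomness for $\alpha=1/k$ with model-aware detection. Here $g(d)=(\sqrt{2d}-\sqrt{2d-1})^2$.

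| Common randomness | Number of values | Depends on the model | Worst-case excess over (1) |
|---|---|---|---|
| Tailored uniform [1, Thm. 4] | Unbounded | Yes | 0, for rational masses |
| Geometric splitting, from [7] | Infinite | No | 0 |
| Uniform (Thm. 2) | $k^2$ | No | 0 |
| Uniform (Thm. 3) | $dk$, with $d<k$ | No | Positive, $g(d)\pm\alpha/4$ |
| Two dice (Thm. 4) | $6k-1$ | No | 0 |
| Arbitrary (Thm. 5) | Fewer than $3k-3$ | No | Positive |

Our contributions are the following.

- For every $\alpha$, we determine exactly which uniform keys are universal.
- For $\alpha=1/k$ and $K=dk$, we determine the worst-case loss of the uniform key up to a factor of 8, and also up to an additive $\alpha/4$.
- For every $\alpha$, we construct a universal key with $O(1/\alpha)$ values. For $\alpha=1/k$, it is asymptotically within a factor of two of the smallest possible size and within one bit of the smallest entropy of a finite universal key.

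Several techniques come from elsewhere. Sliding windows and edge counting are standard in bin packing with splittable items and cardinality constraints [8]–[10], and are related to the alias method [11]. We also use M. Hall's theorem on abelian groups [12] and systematic sampling [13]. Lemma 7 is an analogue of the theorem of [14] on partitioning $\{1,\dots,m\}$ into sets with prescribed sums.

## II. Problem Formulation

### A. Notation

Let $\mathcal X=\mathcal V^T$ be the set of texts. We write $x$ and $\zeta$ for the text and key sequences, and $\mu$ for the key distribution, which has finite support $\mathcal Z$. The set of couplings of $P$ and $\mu$ is $\Pi(P,\mu)$. The uniform distribution on $K$ values is $U_K$, entropy is in bits, and $h_2$ is the binary entropy function.

Throughout, $\alpha\in(0,1)$ and $k=\lfloor1/\alpha\rfloor$. We assume $|\mathcal X|\ge2/\alpha$; only the converses use this assumption.

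### B. Universal Common Randomness

We use the framework of [1]. An embedder is a coupling $\pi\in\Pi(P,\mu)$. A detector is a function $\gamma:\mathcal X\times\mathcal Z\to[0,1]$ giving the probability of declaring a watermark. Its Type-I error is at most $\alpha$ under every null text distribution exactly when

$$\sum_\zeta\mu(\zeta)\gamma(x,\zeta)\le\alpha\qquad\text{for all }x. \tag{2}$$

Let $\beta(P,\mu)$ be the minimum of $\mathbb E_\pi[1-\gamma]$ over all embedders and all detectors satisfying (2). The minimum exists by compactness, and both $\pi$ and $\gamma$ may depend on $P$. By [1, Lemma 1], $\beta(P,\mu)\ge\beta^*(P)$.

**Definition 1 (Universal key).** The *worst-case excess error* of $\mu$ is

$$\Delta_\alpha(\mu)=\sup_P\,\big[\beta(P,\mu)-\beta^*(P)\big].$$

The key $\mu$ is *$\alpha$-universal* if $\Delta_\alpha(\mu)=0$.

With a distortion budget, the bound of [1] is $\beta^*(P^*)$ for the best admissible text distribution $P^*$. A universal key therefore attains that bound for every model, distortion measure and budget. Our converses concern zero distortion, where $P$ is the model's own distribution.

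### C. Reduction to Packing

A *demand list* is a finite list $a_1,\dots,a_n\in(0,\alpha]$ with sum 1. A *packing* of the list into $\mu$ is a nonnegative matrix $f(i,\zeta)$ such that

$$\sum_\zeta f(i,\zeta)\le a_i,\qquad \sum_i f(i,\zeta)\le\mu(\zeta),\qquad \mu(S_i)\le\alpha,$$

where $S_i=\{\zeta:f(i,\zeta)>0\}$ is the set of atoms *touched* by demand $i$. The *shortfall* is $1-\sum_{i,\zeta}f(i,\zeta)$. The packing is *perfect* if the shortfall is zero.

**Lemma 1 (Watermarking as packing).**

1. If every demand list has a packing into $\mu$ with shortfall at most $\delta$, then every $P$ has an embedder and a deterministic detector that satisfy (2) and have Type-II error at most $\beta^*(P)+\delta$.
2. The key $\mu$ is $\alpha$-universal if and only if every demand list has a perfect packing. It suffices to check *reduced* lists, in which any two demands sum to more than $\alpha$.

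The proof is in Appendix A. Randomizing the detector can help for an individual $P$ [1], but Lemma 1 shows that it never creates a universal key.

## III. Optimal Watermarking with Uniform Common Randomness

### A. The Exact Threshold

We begin with the keys produced by fair coins or a single fair die.

**Theorem 2 (Uniform keys: necessary and sufficient condition).** The key $U_K$ is $\alpha$-universal if and only if $\alpha K$ is an integer and

$$K\ge\frac{k}{(k+1)\alpha-1}.$$

In particular, for $\alpha=1/k$, it is universal if and only if $k$ divides $K$ and $K\ge k^2$.

The proof is in Appendix B. For a toy example, take $\alpha=1/2$, $K=4$, and $P$ uniform on three texts. No function of the key has distribution $P$. However, the coupling

$$\pi=\frac1{12}\begin{pmatrix}3&1&0&0\\0&2&2&0\\0&0&1&3\end{pmatrix}$$

has the correct marginals, and each row touches half of the keys. Accepting on the support of $\pi$ gives Type-I error $1/2$ and Type-II error zero. We make two remarks.

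**(i) No arithmetic assumption on the model.** An example in [1] uses 12 key values, tailored to $P=(\frac12,\frac13,\frac16)$ at $\alpha=\frac14$. By Theorem 2, 16 values serve every distribution at this level, including those with irrational masses.

**(ii) Origin of the square.** Consider $k+1$ generic demands at $\alpha=1/k$. In a perfect packing, the graph joining demands to the atoms they touch must be connected, so it has at least $K+k$ edges. The false positive constraint allows only $K+K/k$ edges. The theorem says that no other obstruction exists when $k$ divides $K$.

### B. The Loss Below the Threshold

The next result shows what a shorter uniform key costs.

**Theorem 3 (Uniform keys: worst-case excess error).** Let $\alpha=1/k$ and $K=dk$, where $d$ is a positive integer. Then

$$\Big|\Delta_\alpha(U_K)-\big(\sqrt{2d}-\sqrt{2d-1}\big)^2\Big|\le\frac\alpha4 . \tag{3}$$

If $d\le k$, then also

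$$\frac18\Big(\frac1d-\frac1k\Big)\le\Delta_\alpha(U_K)\le\frac1d-\frac1k . \tag{4}$$

The upper bounds are achieved by deterministic detectors.

The proof is in Appendix C.

**(i) Sharp constants.** For $K=1/\alpha$, the loss tends to $3-2\sqrt2\approx0.172$ as $\alpha\to0$. For $1\ll d\ll k$, it is $(1+o(1))/(8\alpha K)$.

**(ii) Two critical key rates.** Let $\alpha=2^{-ET}$ and let the key consist of $RT$ fair bits, with $ET$ and $RT$ positive integers. For $E\le R<2E$, (4) puts the worst-case excess between $\frac1{16}2^{-(R-E)T}$ and $2^{-(R-E)T}$. For $R\ge2E$, it is exactly zero. Thus the loss starts to decay once the rate exceeds $E$, and disappears at rate $2E$.

## IV. Optimal Watermarking with Nonuniform Common Randomness

### A. A Universal Key of Linear Size

One might expect the uniform distribution to be the best model-independent key on a given alphabet. In fact, a nonuniform key can be quadratically smaller.

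For an integer $k\ge1$, let $\mu_k$ have $6k-1$ atoms with masses

$$\frac{1}{2k(2k+1)}\Big(\underbrace{1,\dots,1}_{2k},\ \ 1,2,\dots,2k-1,\,2k,\,2k-1,\dots,2,1\Big).$$

With probability $1/(2k+1)$, this key is a specially marked roll of one fair die with $2k$ faces. Otherwise, it is the sum of two such dice.

**Theorem 4 (Nonuniform keys: achievability).**

1. For $\alpha=1/k$, the key $\mu_k$ is $\alpha$-universal. Its entropy is $\log_2k+1+\frac12\log_2e+o(1)$ as $k\to\infty$.
2. For every $\alpha\in(0,1)$, rational or not, there is an $\alpha$-universal key with at most $12k+4$ values.

The proof is in Appendix D. It starts from a perfect packing into a uniform key with about $4k^2$ values. Fewer than $2k$ of these values are shared between demands, and the small atoms of $\mu_k$ take their place. The dice atoms are then regrouped to match the unshared part of each demand exactly.

For example, take $\alpha=10^{-3}$. The key $\mu_k$ has 5,999 values and loses nothing on any model. The uniform key with 6,000 values loses more than $0.021$ in Type-II error on some model. A uniform key needs $10^6$ values to remove the loss.

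### B. A Converse for Arbitrary Keys

**Theorem 5 (Finite keys: converse).** Every $\alpha$-universal key $\mu$ has at least $1/\alpha$ values. If $\alpha=1/k$, then moreover:

1. some $k$ atoms of $\mu$ have total mass at most $\alpha$;
2. $\mu$ has at least $3k-3$ values;
3. $H(\mu)\ge\log_2k+h_2\big(\frac{2k}{3k-1}\big)$.

The proof is in Appendix E.

### C. Discussions

**(i) Size and entropy.** For every $\alpha$, the least size of a universal key is $\Theta(1/\alpha)$. For $\alpha=1/k$ and large $k$, the least entropy of a finite universal key exceeds $\log_2k$ by between $0.91$ and $1.73$ bits.

**(ii) Fixed and expected numbers of bits.** For $\alpha=1/k$, every universal key has an atom of mass at most $\alpha^2$. Hence no processing of fewer than $2\log_2k$ fair bits gives a universal key. If the number of bits may be random, $\mu_k$ can be generated from $\log_2k+O(1)$ bits on average [15].

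**(iii) The detector still depends on the model.** This cannot be avoided. If both the key distribution and the detector are model-independent, the minimax excess error is close to $1/e$ for small $\alpha$ and large text spaces [4].

## V. Conclusion and Future Work

With model-aware, sequence-level detection, a fixed key with $O(1/\alpha)$ values is exactly as good as continuous or optimizable common randomness. For $\alpha=1/k$, a uniform key needs $1/\alpha^2$ values for the same guarantee.

Two questions remain. First, our bounds leave the least size of a universal key at $\alpha=1/k$ between about $3k$ and $6k$. Second, our embedders use the full sequence distribution, and we do not know how large a key is needed when the embedder sees only next-token distributions.

## Appendix

### A. Proof of Lemma 1

*Part 1.* Cut each positive $P(x)$ into a *main piece* of size $P(x)\wedge\alpha$ and further pieces of size at most $\alpha$. Pack the resulting list with shortfall at most $\delta$.

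Adding the rows that belong to the same text gives a matrix whose marginals are at most $P$ and $\mu$. The two residual marginals have equal total mass. Adding their product, divided by that mass if it is positive, gives a coupling.

Accept $(x,\zeta)$ exactly when the main piece of $x$ touches $\zeta$. This detector satisfies (2). Its power is at least $\sum_x(P(x)\wedge\alpha)-\delta=1-\beta^*(P)-\delta$.

*Part 2.* Two demands with sum at most $\alpha$ may be merged. A perfect packing of the merged list gives one of the original list, by splitting the merged row proportionally. It therefore suffices to pack reduced lists. Averaging over pairs shows that a reduced list has fewer than $2/\alpha$ entries.

If all lists have perfect packings, Part 1 gives universality. Conversely, let $\mu$ be universal. A reduced list can be regarded as a distribution $P$ on $\mathcal X$, and $\beta^*(P)=0$. An optimal pair $(\pi,\gamma)$ then has $\gamma=1$ on the support of $\pi$. By (2), $\pi$ is a perfect packing. ∎

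### B. Proof of Theorem 2

When $d=\alpha K$ is an integer, we multiply all masses by $K$. The key becomes $K$ *cells* of capacity 1. Demands lie in $(0,d]$, and each may touch at most $d$ cells.

To *pour* demands into cells, lay the demands consecutively along a line, lay the residual capacities along the same line, and assign the overlaps.

**Lemma 6 (Window procedure).** Let $K,d$ be positive integers, and write $K=qd+r$ with $0\le r<d$. Any demands in $(0,d]$ with total $K$ can be packed into $K$ cells with shortfall at most $(q+r-d)_+$.

*Proof.* Perform at most $q$ rounds. In round $i$, let $a$ be the largest unserved demand, and let $b_1\le\dots\le b_m$ be the positive residual capacities. Their sum equals the total unserved demand.

Each earlier round touched at most $d$ cells, so at least $K-(i-1)d\ge d$ cells are untouched. Hence $m\ge d$, and the $d$ largest residuals sum to $d\ge a$. There are two cases.

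*Case 1: $a\le b_1+\dots+b_{d-1}$.* Pour all remaining demands, using any order of the demands and of the cells, and stop. A demand touching more than $d$ cells would contain $d-1$ entire residuals and some further mass, so it would exceed $a$. The packing is therefore valid and perfect.

*Case 2: $a>b_1+\dots+b_{d-1}$.* Let $s$ be the least index with $b_s+\dots+b_{s+d-1}\ge a$. Then

$$b_s+\dots+b_{s+d-2}<a .$$

For $s=1$, this is the case assumption. For $s>1$, the left side is at most $b_{s-1}+\dots+b_{s+d-2}$, which is less than $a$ by minimality.

Give the demand all of $b_s,\dots,b_{s+d-2}$, and take its remainder from $b_{s+d-1}$. It touches $d$ cells and exhausts at least $d-1$ of them.

If all $q$ rounds fall under Case 2, at most $K-q(d-1)=q+r$ cells retain capacity. Pour the remaining demands into $d$ of these cells, or into all of them if there are fewer. The unused capacity, which equals the shortfall, is at most $(q+r-d)_+$. ∎

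*Sufficiency.* Let $d=\alpha K$ be an integer. Then $q=k$, and the condition $q+r\le d$ reads

$$K+k\le(k+1)d. \tag{5}$$

This is the inequality in the theorem. Lemmas 6 and 1 give universality.

*Necessity.* Let $U_K$ be universal. In a perfect packing, a demand of size exactly $\alpha$ touches a set of mass exactly $\alpha$. Thus $d=\alpha K$ is an integer.

Since $K<(k+1)d$, the lists of $k+1$ demands in $(0,d)$ with total $K$ form a nonempty open subset of a hyperplane. By avoiding finitely many proper affine subspaces, we can choose a list in which no nonempty proper sublist has an integer sum.

Take a perfect packing, and join each demand to the cells it touches. In each connected component, the total demand equals the number of cells and is therefore an integer. So the graph is connected. It has $K+k+1$ vertices and at most $(k+1)d$ edges, which gives (5). ∎

### C. Proof of Theorem 3

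We work in cell units. Put $c=2d-1$ and $g(d)=(\sqrt{c+1}-\sqrt c)^2$. For $y>0$,

$$\frac{(y-c)(c+1-y)}{y}=2c+1-y-\frac{c(c+1)}y\le g(d), \tag{6}$$

with equality at $y=\sqrt{c(c+1)}$.

We also use *systematic sampling* [13]. Given $p_1,\dots,p_n\in[0,1]$ with sum $L$, let $V$ be uniform on $[0,1)$ and set

$$I_i=\lfloor V+p_1+\dots+p_i\rfloor-\lfloor V+p_1+\dots+p_{i-1}\rfloor .$$

Then $I_i\in\{0,1\}$, $\mathbb EI_i=p_i$, and $\sum_iI_i\in\{\lfloor L\rfloor,\lceil L\rceil\}$.

**Step 1: Upper bound in (4).** Lemma 6 with $q=k$ and $r=0$ gives shortfall at most $k-d$. Divide by $K$ and apply Lemma 1.

**Step 2: Upper bound in (3).** Lemma 6 gives a perfect packing whenever the total demand is an integer at most $3d-2$. Indeed, in that range either $q\le1$, or $q=2$ and $r\le d-2$.

Scan a demand list, closing a group as soon as its total exceeds $2d-1$. Every group has total $s\le3d-1$, and all groups except possibly the last have $s>2d-1$. Each group can be packed in both of the following ways.

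- *Into $\lceil s\rceil$ cells, serving it completely.* If $\lceil s\rceil\le3d-2$, pad it with a dummy demand. Otherwise, give its last demand $d$ cells of its own. The other demands total at most $2d-1$, so after padding they fit into $2d-1$ cells.
- *Into $\lfloor s\rfloor$ cells, with shortfall $\phi=s-\lfloor s\rfloor$.* If $s$ is an integer, use the first packing. Otherwise $\lfloor s\rfloor\le3d-2$, and we scale the demands down by $\lfloor s\rfloor/s$.

The numbers $\phi$ of the groups have an integer sum. Use systematic sampling to choose the first option with probability $\phi$ for each group. Exactly $K$ cells are then used, and a group has expected shortfall $\phi(1-\phi)$.

If $s>2d-1$, then $s\ge c+\phi$, so (6) gives $\phi(1-\phi)\le g(d)s$. The last group contributes at most $1/4$. Some outcome therefore has shortfall at most $g(d)K+1/4$. By Lemma 1,

$$\Delta_\alpha(U_K)\le g(d)+\frac1{4K}\le g(d)+\frac\alpha4 .$$

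**Step 3: Hard distributions.** Fix $\theta\in(0,1/3)$. Take $n=\lfloor K/(d-\theta)\rfloor$ demands of size $d-\theta$, and one extra demand carrying the remainder if it is positive. There are at most $3k/2+1\le2k$ demands, so they define a distribution $P$ on $\mathcal X$ with $\beta^*(P)=0$.

For a fixed coupling $\pi$, an optimal detector accepts each text $x$ on the $d$ keys with the largest values of $\pi(x,\zeta)$. The accepted part of $\pi$ is a packing. Hence some packing has shortfall $\ell=K\beta(P,U_K)$. This number is both the total unserved demand and the total unused capacity.

Form the graph joining the $n$ equal demands to the cells they touch. A component with $j\ge1$ demands and $b$ cells has $b\le j(d-1)+1$. Its unserved demand is at least $j(d-\theta)-b$. There are three cases.

- If $j\ge2$, the unserved demand is at least $j(1-\theta)-1\ge j(\frac12-\theta)$.
- If $j=1$ and $b<d$, it is at least $1-\theta\ge\frac12-\theta$.
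- If $j=1$ and $b=d$, the component has unused capacity at least $\theta$, unless the extra demand touches it. The extra demand touches at most $d$ components.

Counting the equal demands gives $n\le\ell/(\frac12-\theta)+\ell/\theta+d$. Equivalently,

$$\ell\ge(n-d)\,\theta(1-2\theta). \tag{7}$$

**Step 4: Lower bounds.** Taking $\theta=1/4$ in (7) and using $n\ge k$ gives the lower bound in (4).

For (3), take $\theta=d-\frac12\sqrt{2d(2d-1)}$, which lies in $(0,1/3)$. Equality in (6) at $y=2(d-\theta)$ gives $\theta(1-2\theta)=g(d)(d-\theta)$. Since $n>K/(d-\theta)-1$ and $\theta(1-2\theta)\le1/8$,

$$\frac\ell K\ge g(d)-\frac{d+1}{8dk}\ge g(d)-\frac\alpha4 . \qquad ∎$$

### D. Proof of Theorem 4

We use the following case of M. Hall's theorem [12].

> If $t_1,\dots,t_B\in\mathbb Z_B$ have sum zero, then there are two enumerations $(u_i)$ and $(v_i)$ of $\mathbb Z_B$ such that $u_i-v_i=t_i$ for all $i$.

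**Lemma 7 (Regrouping the sum of two dice).** Let $B$ be a positive integer. Let $t_1,\dots,t_n$ be nonnegative integers with sum $B^2$, such that $t_i\ge B$ for all $i<n$. Then the multiset $\{1,2,\dots,B,\dots,2,1\}$ can be partitioned into groups with sums $t_1,\dots,t_n$.

*Proof.* If $t_n=0$, discard it. We may thus assume $t_n\ge1$, which implies $n\le B$. Set $t_i=0$ for $n<i\le B$.

By Hall's theorem, after negating the second enumeration, there are enumerations with $u_i+v_i\equiv t_i\pmod B$. Add a constant to every $u_i$ and subtract it from every $v_i$, so that $u_n=0$.

Choose representatives $u_i\in\{0,\dots,B-1\}$ and $v_i\in\{1,\dots,B\}$. Apart from one zero, these numbers form exactly the given multiset. Put $\sigma_i=u_i+v_i$, so that $1\le\sigma_i\le2B-1$ and $\sigma_i\equiv t_i\pmod B$.

- For $i>n$, we have $\sigma_i=B$.
- For $i<n$, we have $\sigma_i<2B\le t_i+B$.
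- For $i=n$, we have $\sigma_n\le B<t_n+B$.

Thus $t_i-\sigma_i$ is a nonnegative multiple of $B$ for each $i\le n$. These differences sum to $(B-n)B$. Put pair $i$ in group $i$, and use the $B-n$ remaining pairs, each of sum $B$, to make up the differences. ∎

*Proof of Part 1.* We show that every demand list at level $1/k$ packs perfectly into $\mu_k$, for every $k\ge1$.

Put $B=2k$ and $d=4k+2$, and multiply all masses by $kd=2k(2k+1)$. The key now consists of $2k$ unit atoms and the multiset of Lemma 7. Each demand may touch atoms of total weight at most $d$.

We may assume that the list is reduced and that $a_1\ge\dots\ge a_n$. Then $n<2k$, and $a_i>d/2=2k+1$ for all $i<n$.

**Step 1: A packing into unit cells.** Run the procedure of Lemma 6 on $kd$ cells, breaking ties between demands by index. It gives a perfect packing because $k\le d$. When pouring, put the partly filled cells first and take the demands in the order $n,n-1,\dots$.

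Say that a demand *owns* a cell if it fills that cell alone. Let $e_i$ be the number of cells owned by demand $i$. We claim that

$$e_i\ge2k\quad(i<n),\qquad\qquad\sum_ie_i\ge kd-2k=B^2. \tag{8}$$

Each round under Case 2 creates at most one partly filled cell, so there are at most $k$ such cells at any time before pouring. A demand served under Case 2 exhausts at least $d-1$ cells. It therefore owns at least $d-1-k\ge2k$ of them.

At the start of pouring, the partly filled cells have total residual capacity $H\le k$. If demand $n-1$ is poured, then $a_n+a_{n-1}>d>H$. Its portion in previously untouched cells is an interval of length

$$\min\{a_{n-1},\ a_{n-1}+a_n-H\}>2k+1 .$$

Every later demand lies entirely in previously untouched cells and also has length above $2k+1$. An interval of this length contains at least $2k$ whole cells. This proves the first part of (8).

A cell has no owner only if the first demand to touch it leaves it partly filled. Each demand does this to at most one cell. So at most $n<2k$ cells have no owner, which proves the second part.

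**Step 2: Replacing cells by atoms.** By (8) and $(n-1)B\le B^2$, there are integers $0\le t_i\le e_i$ with sum $B^2$ such that $t_i\ge B$ for $i<n$. Apply Lemma 7 to these integers.

For each $i$, replace $t_i$ cells owned by demand $i$ with the $i$th group of dice atoms, all assigned entirely to that demand. Identify the remaining $kd-B^2=2k$ cells with the unit atoms.

Every demand receives the same mass as before and touches the same total weight. Every atom is filled. The result is a perfect packing into $\mu_k$, and Lemma 1 gives universality.

**Step 3: Entropy.** By convergence of Riemann sums, the sum of two dice has entropy

$$\log_2B-2\int_0^1u\log_2u\,du+o(1)=\log_2B+\tfrac12\log_2e+o(1).$$

The single-die branch has probability $1/(2k+1)$ and changes the entropy by $o(1)$.

*Proof of Part 2.* By Part 1, we may assume that $1/\alpha=k+\varphi$ with $0<\varphi<1$. Place $\mu_k$ and $\mu_{k+1}$ on disjoint alphabets and mix them with weights

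$$\lambda'=\alpha(1-\varphi)k,\qquad\lambda''=\alpha\varphi(k+1).$$

These weights sum to 1, and the mixture has $12k+4$ values.

Given a demand list, apply systematic sampling from Appendix C to $p_i=a_i/\alpha$. The sum $J=\sum_iI_i$ equals $k+1$ with probability $\varphi$ and equals $k$ otherwise. Define

$$a_i'=\frac{\mathbb E[I_i\mid J=k]}{k},\qquad a_i''=\frac{\mathbb E[I_i\mid J=k+1]}{k+1}.$$

After zeros are omitted, these are demand lists at levels $1/k$ and $1/(k+1)$. They satisfy $a_i=\lambda'a_i'+\lambda''a_i''$.

Pack them perfectly into $\mu_k$ and $\mu_{k+1}$, and combine the packings with weights $\lambda'$ and $\lambda''$. Demand $i$ is served completely, and it touches key mass at most

$$\frac{\lambda'}k+\frac{\lambda''}{k+1}=\alpha . \qquad ∎$$

### E. Proof of Theorem 5

By Lemma 1, every demand list has a perfect packing. Each atom is touched by some demand and so has mass at most $\alpha$. This gives at least $1/\alpha$ values.

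Now let $\alpha=1/k$. Measure mass in units of $\alpha$, and write $w=k\mu$ and $\tau=2k/(3k-1)$.

**Step 1: Every atom has weight at most $\tau$.** Perfectly pack $n=\lfloor3k/2\rfloor$ demands of size $t=k/n$. Note that $2/3\le t\le\tau<1$.

If only one demand touches $\zeta$, then $w(\zeta)\le t$. If two demands touch $\zeta$, the union of their touched sets has weight at most $2-w(\zeta)$ and holds mass at least $2t$. Hence $w(\zeta)\le2-2t\le2/3$.

**Step 2: A partition with a light transversal.** Since $\mathcal Z$ is finite, we can choose $\eta\in(0,1/k)$ such that no set of atoms has weight in $[1-\eta,1)$ and every atom has weight above $2\eta$. Perfectly pack $k$ demands of size $1-\eta$ and one demand of size $k\eta$.

The sets $S_1,\dots,S_k$ touched by the first $k$ demands have weights in $[1-\eta,1]$, so each has weight exactly 1. If two of them shared an atom $\zeta$, we would have $2-2\eta\le2-w(\zeta)$, a contradiction. They therefore partition $\mathcal Z$.

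Each $S_i$ has capacity $\eta$ that only the last demand can fill. That demand touches some $\zeta_i\in S_i$ for every $i$, so

$$\sum_{i=1}^kw(\zeta_i)\le1. \tag{9}$$

This proves Part 1.

**Step 3: Size.** By Step 1, each $S_i$ has at least two atoms. For $k\le3$, this gives $|\mathcal Z|\ge2k\ge3k-3$.

For $k\ge4$, if $|S_i|=2$, then $w(\zeta_i)\ge1-\tau>1/4$. By (9), this happens for at most three indices. All other sets have at least three atoms, so $|\mathcal Z|\ge3k-3$.

**Step 4: Entropy.** Each $S_i$ has probability $1/k$. The conditional distribution on $S_i$ has all masses at most $\tau$, and $\tau>1/2$, so it is majorized by $(\tau,1-\tau)$. Its entropy is therefore at least $h_2(\tau)$. The chain rule gives $H(\mu)\ge\log_2k+h_2(\tau)$. ∎
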